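\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}[section]
\newtheorem*{remark}{Remark}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb R}
\newcommand{\ii}{\mathrm i}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Op}{Op}

\begin{document}

\begin{center}
{\bf Acceleration without a potential: optimal iterations for nonlinear\\
nonsymmetric saddle point problems with sectorial Jacobians}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Uzawa algorithms for nonsymmetric saddle point problems are usually analyzed under the hypothesis that the leading block is bounded by $\alpha$ times its symmetric part, as in [H.~Shen, H.~Xiang, arXiv:1408.5550]. We show that this hypothesis can replace the potential in Nesterov acceleration. Suppose that the leading block is a nonlinear map whose Jacobians all satisfy it, and that their preconditioned symmetric parts have spectrum in $[1,\kappa_0]$. Given $\alpha$ and $\kappa_0$, our algorithm reduces any initial error by the factor $\varepsilon$ with $O((\alpha\kappa_0)^\gamma\log(2/\varepsilon))$ evaluations of the map and symmetric linear solves, where $\gamma=\pi/(2\pi-2\arccos(1/\alpha))\in[\frac12,1)$. For $\alpha\kappa_0\ge2$, this number of evaluations is optimal up to an absolute constant among deterministic algorithms in large dimension. More generally, if the numerical ranges of the Jacobians lie in a given compact convex subset of the open right half plane, then nonlinear equations have the same worst-case complexity as linear ones in this model, up to a factor that is subpolynomial as the condition number grows.
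\end{abstract}

\section{Introduction}

We consider the system
\begin{equation}\label{sys}
\mathcal A(x)+By=f,\qquad B^Tx-Dy=g,
\end{equation}
where $\mathcal A:\R^n\to\R^n$ is continuously differentiable, $B$ is a matrix with $n$ rows, and $D$ is symmetric positive semidefinite. Let $A_0$ be a symmetric positive definite preconditioner, and let $B^TA_0^{-1}B+D$ be nonsingular. Our standing assumption is that every Jacobian $A=\mathcal A'(x)$ and its symmetric part $A_s=\frac12(A+A^T)$ satisfy
\begin{gather}
\ip{Au}{v}\le\alpha\ip{A_su}{u}^{1/2}\ip{A_sv}{v}^{1/2},\label{sector}\\
\ip{A_0v}{v}\le\ip{A_sv}{v}\le\kappa_0\ip{A_0v}{v}\label{equiv}
\end{gather}
for all $u,v$. If $\alpha=1$, then $\mathcal A$ is the gradient of a convex function. If $\alpha>1$, there is in general no potential.

For linear $\mathcal A$, these are the hypotheses of Bramble, Pasciak and Vassilev \cite{BPV}. Shen and Xiang \cite{SX} added the variable relaxation parameter of Hu and Zou \cite{HZ01} and obtained the following method.

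\begin{algo}[Shen--Xiang \cite{SX}]
For $k=0,1,\dots$, set
\[
x_{k+1}=x_k+\omega A_0^{-1}(f-Ax_k-By_k),\qquad
y_{k+1}=y_k+\delta\tau_k\widehat S^{-1}(B^Tx_{k+1}-Dy_k-g),
\]
where $\widehat S$ preconditions the Schur complement and $\tau_k$ is a steepest descent step length.
\end{algo}

The rate stated for it corresponds to at least order $\alpha^2\kappa_0^2$ steps per digit. Nonlinear systems \eqref{sys} that come from convex optimization were treated in \cite{HZ06}. For a nonlinear equation $F(x)=0$ without a potential, the standard method is the next one.

\begin{algo}[Extragradient; see \cite{Tseng}]
For $k=0,1,\dots$, set $x_{k+1}=x_k-\tau F(x_k-\tau F(x_k))$.
\end{algo}

Under \eqref{sector}--\eqref{equiv} it needs $O(\alpha\kappa_0)$ steps per digit. When $\alpha=1$, Nesterov's method \cite{Nes} needs only $O(\sqrt{\kappa_0})$. We ask how much of this gain survives for $\alpha>1$.

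For linear problems, potential theory on the numerical range gives the answer \cite{DTT,Eier}. Azizian et al.\ \cite{Aziz} used such spectral arguments for nonlinear games, where they give local rates. The global results known to us require more structure. Chen and Wei \cite{CW} and Kovalev and Borodich \cite{KB} assume that a splitting into a gradient and a skew or monotone remainder is given, and their cost is linear in the Lipschitz constant of the remainder. The papers \cite{WL,NC} treat convex--concave minimax problems. Under \eqref{sector} the skew part can be of order $\kappa_0$, and then these bounds are of order $\kappa_0$ as well. To our knowledge, no global bound that is sublinear in $\kappa_0$ was available for any fixed $\alpha>1$.

Put
\begin{equation}\label{gamma}
\phi=\arccos\frac1\alpha,\qquad \gamma=\gamma(\phi)=\frac{\pi}{2(\pi-\phi)}\in\Big[\frac12,1\Big).
\end{equation}
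We prove three things.
\begin{enumerate}
\item System \eqref{sys} can be solved from any initial guess with $O((\alpha\kappa_0)^\gamma)$ evaluations of $\mathcal A$ and symmetric linear solves per digit. The exact Uzawa algorithm can be accelerated with the same exponent (Theorem \ref{thm:saddle}). No Jacobian and no splitting of $\mathcal A$ is used, and variational inequalities are included (Theorem \ref{thm:main}).
\item If $\alpha\kappa_0\ge2$, every deterministic algorithm needs $\frac18(\alpha\kappa_0)^\gamma\log(1/\varepsilon)$ evaluations in the worst case, in large dimension. If $\alpha,\kappa_0>1$, access to the derivatives of $\mathcal A$ does not improve the order (Theorem \ref{thm:lower}).
\item Let the numerical ranges of the Jacobians lie in any compact convex set in the open right half plane. The Green function of that set, which governs linear iterations, also governs nonlinear ones up to a subpolynomial factor (Theorems \ref{thm:lower} and \ref{thm:general}).
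\end{enumerate}
Unlike \cite{SX}, we assume that bounds for the spectral constants are known. We count evaluations and solves, and not vector operations or storage.

The analysis follows the multiplier method of Zames and Falb \cite{ZF}, which Lessard, Recht and Packard \cite{LRP} brought to optimization. The multipliers that yield acceleration there rely on a potential; see \cite{SK}. Our main new ingredient is Lemma \ref{lem:key}, which obtains such a multiplier from \eqref{sector} alone. We span a surface on the iterates and integrate \eqref{sector} over it. The surface is chosen so that all values of the map cancel, except those at the iterates.

Section 2 analyzes an iteration with fractional memory. Section 3 nests it and applies it to \eqref{sys}. Section 4 treats optimality and general numerical ranges, and Section 5 gives an example. The main notations are listed below.

\begin{center}
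\begin{tabular}{l}\hline
$\mathcal W(J)=\{v^*Jv:\ v\in\mathbb C^n,\ \|v\|=1\}$, the numerical range of $J$\\
$\Sigma_\phi=\{z:\ |\arg z|\le\phi\}\cup\{0\}$, where $0\le\phi<\pi/2$\\
$p=1/\gamma=2-2\phi/\pi\in(1,2]$\\
$T=F+\partial\Psi$, where $\Psi$ is a proper closed convex function\\
$c,C$ are positive absolute constants, independent even of $\phi$\\
$a\asymp b$ means $cb\le a\le Cb$\\ \hline
\end{tabular}
\end{center}

\section{Analysis of the iteration with fractional memory}

We call a map $F:\R^n\to\R^n$ \emph{$\phi$-sectorial} if it is $C^1$, its Jacobian is bounded, and $\mathcal W(F'(x))\subset\Sigma_\phi$ for all $x$. Testing $J=F'(x)$ with $u+\ii v$ gives
\begin{equation}\label{point}
\sin\phi\,\big(\ip{Ju}{u}+\ip{Jv}{v}\big)+\cos\phi\,\big(\ip{Ju}{v}-\ip{Jv}{u}\big)\ge0
\qquad(u,v\in\R^n).
\end{equation}
To relate this to \eqref{sector}, write $A=A_s^{1/2}(I+Z)A_s^{1/2}$ with $Z$ skew. Then \eqref{sector} says that $1+\|Z\|^2\le\alpha^2$. This is equivalent to $\|Z\|\le\tan\phi$, and hence to $\mathcal W(A)\subset\Sigma_\phi$.

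In this section $F$ is $\phi$-sectorial, so $T=F+\partial\Psi$ is maximal monotone. Given $x_0$ and a large $\Lambda$, we compute the solution of
\begin{equation}\label{resolvent}
\bar x+\Lambda\bar w=x_0,\qquad \bar w\in T(\bar x),
\end{equation}
using steps of length $\tau\le\Lambda/2$. Define $q=e^{-2\rho}\in(0,1)$ and weights $a_j$ by
\begin{equation}\label{weights}
\sum_{j\ge0}a_jz^j=\Big(\frac{1-\frac45qz}{1-qz}\Big)^p,\qquad \tau\sum_{j\ge0}a_j=\Lambda .
\end{equation}
Thus $a_0=1$ and $1/q=1+\frac15((\Lambda/\tau)^\gamma-1)^{-1}$. It follows that
\begin{equation}\label{rho}
0<\rho\le1,\qquad \rho\asymp(\tau/\Lambda)^\gamma .
\end{equation}
The $a_j$ are convolution weights, in the style of Lubich \cite{Lub}, for a damped fractional integral of order $p$.

\begin{algo}\label{alg:memory}
Given $x_0$, $w_0\in T(x_0)$ and $\delta\in(0,1)$, put $\widetilde x_0=x_0$. For $k=1,2,\dots$, form
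\[
v_k=x_0+\tau q^kw_0-\tau\sum_{j=1}^{k-1}a_{k-j}(w_j-q^jw_0).
\]
Find $x_k$ and $w_k\in T(x_k)$ such that $e_k=x_k+\tau w_k-v_k$ satisfies
\begin{equation}\label{test}
\|e_k\|\le\delta\tau\|w_k-w_{k-1}\|,
\end{equation}
and put $\widetilde x_k=q\widetilde x_{k-1}+(1-q)x_k$.
\end{algo}

The test \eqref{test} is a variant of the relative error criterion of Monteiro and Svaiter \cite{MS}. For small $\tau$, two evaluations of $F$ suffice to meet it; see the remark that ends this section.

Let $\ell^2$ be the space of square summable sequences $\mathbb Z\to\R^n$, and let $\hat\xi(\omega)=\sum_k\xi_ke^{-\ii k\omega}$. We use one letter for a convolution operator on $\ell^2$ and for its symbol. For $\omega\in\R$, define
\begin{gather*}
m(\omega)=\sqrt{\rho^2+\omega^2\sin^2\phi}+\ii\omega\cos\phi,\qquad h(\omega)=m(\omega)+\rho^2+\omega^2,\\
E(\omega)=\sum_{l\in\mathbb Z}\frac1{h(\omega+2\pi l)},\qquad M(\omega)=\frac1{E(\omega)} .
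\end{gather*}
The function $E$ is continuous and periodic, with $\re E>0$ and $E(-\omega)=\overline{E(\omega)}$. Hence $M$ is a real, bounded and coercive operator on $\ell^2$. The convergence proof rests on three lemmas about it.

\begin{lemma}\label{lem:key}
Let $F$ be $\phi$-sectorial with $F(0)=0$. If $\xi\in\ell^2$ and $\eta_k=e^{\rho k}F(e^{-\rho k}\xi_k)$, then $\ip{\eta}{M\xi}\ge0$.
\end{lemma}

\begin{proof}
\emph{Step 1: a surface spanned on a curve.} Let $\xi:\R\to\R^n$ have Fourier transform $\hat\xi\in C_c^\infty$, and put $\eta(t)=e^{\rho t}F(e^{-\rho t}\xi(t))$. Write $\Op(m)$ for the Fourier multiplier on $\R$ with symbol $m$. We claim that
\begin{equation}\label{cont1}
\int_\R\ip{\eta}{\Op(m)\xi}\,dt\ge0 .
\end{equation}
It suffices to treat $\phi>0$, because the case $\phi=0$ follows by letting $\phi\downarrow0$. As in \cite{CS}, we realize the multiplier by extension to a half plane. For $\sigma\ge0$, put
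\[
X(t,\sigma)=\frac1{2\pi}\int_\R\hat\xi(\omega)\,e^{(\ii\omega-\rho)t-\lambda(\omega)\sigma}\,d\omega,
\qquad
\lambda(\omega)=\frac{\rho\cos\phi+\sqrt{\rho^2+\omega^2\sin^2\phi}}{\sin\phi}.
\]
The function $\lambda$ is smooth, even and at least $\rho$. So $X$ is real, and $e^{\rho t}X$ decays rapidly with all its derivatives. Define
\[
U=X_t\sin\phi+X_\sigma\cos\phi,\qquad V=X_\sigma\sin\phi-X_t\cos\phi .
\]
Since $(\lambda^2-\rho^2-\omega^2)\sin\phi=2\rho\lambda\cos\phi$, we have
\[
\partial_t(e^{2\rho t}U)+\partial_\sigma(e^{2\rho t}V)=e^{2\rho t}\big((X_{tt}+X_{\sigma\sigma})\sin\phi+2\rho U\big)=0 .
\]
Let $Y=F(X)$. Inequality \eqref{point}, with $J=F'(X)$, $u=X_t$ and $v=X_\sigma$, reads $\ip{Y_t}{U}+\ip{Y_\sigma}{V}\ge0$. Multiply it by $e^{2\rho t}$ and integrate over $\sigma>0$. Because $\|Y\|$ and $\|\nabla Y\|$ are bounded by multiples of $\|X\|$ and $\|\nabla X\|$, we may integrate by parts. The interior term vanishes, and we are left with
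\[
-\int_\R e^{2\rho t}\ip{Y(t,0)}{V(t,0)}\,dt\ge0 .
\]
Here $e^{\rho t}Y(t,0)=\eta(t)$. Also $-e^{\rho t}V(t,0)=\Op(m)\xi$, since $\lambda\sin\phi+(\ii\omega-\rho)\cos\phi=m$. This proves \eqref{cont1}.

\emph{Step 2: a term along the curve.} On $\sigma=0$ we have $\ip{Y_t}{X_t}\ge0$. Therefore
\[
0\le\int_\R e^{2\rho t}\ip{Y_t}{X_t}\,dt=-\int_\R e^{2\rho t}\ip{Y}{X_{tt}+2\rho X_t}\,dt=\int_\R\ip{\eta}{\rho^2\xi-\xi''}\,dt .
\]
Adding \eqref{cont1} gives
\begin{equation}\label{cont2}
\ip{\eta}{\Op(h)\xi}_{H^1,H^{-1}}\ge0 .
\end{equation}
This extends to all $\xi\in H^1(\R)$ by density. Indeed, if $\xi^{(j)}\to\xi$ in $H^1$, then $\Op(h)\xi^{(j)}$ converges strongly in $H^{-1}$. The functions $\eta^{(j)}$ converge in $L^2$ and are bounded in $H^1$, so they converge weakly in $H^1$.

\emph{Step 3: interpolation of a sequence.} Given $(\xi_k)\in\ell^2$, let $u=M(\xi_k)$. Let $\xi(\cdot)\in H^1(\R)$ be the function with Fourier transform $\hat u/h$. Then
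\[
\xi(k)=\frac1{2\pi}\int_\R\frac{\hat u}{h}\,e^{\ii k\omega}d\omega=\frac1{2\pi}\int_{-\pi}^{\pi}E\hat u\,e^{\ii k\omega}d\omega=\xi_k ,
\]
so $\eta(k)=\eta_k$. Moreover $\Op(h)\xi$ is the sum of the point masses $u_k$ at the integers. Hence \eqref{cont2} becomes $\sum_k\ip{\eta_k}{u_k}\ge0$.
\end{proof}

The next lemma includes $\Psi$ and removes the need to know the growth of the iterates in advance.

\begin{lemma}\label{lem:finite}
Let $\bar w\in T(\bar x)$, and let $(x_k,w_k)_{k\le N}$ be a bounded sequence with $w_k\in T(x_k)$. Put
\begin{equation}\label{xieta}
\xi_k=e^{\rho k}(x_k-\bar x),\qquad \eta_k=e^{\rho k}(w_k-\bar w)\qquad(k\le N).
\end{equation}
Then $\eta$ has a continuation in $\ell^2$ such that $\ip{\eta}{M\xi}\ge0$ for every continuation of $\xi$ in $\ell^2$.
\end{lemma}

\begin{proof}
By the Lax--Milgram lemma, there are continuations $\xi^+$ and $\eta^-$ with $(M\xi^+)_k=(M^T\eta^-)_k=0$ for $k>N$. They depend linearly and boundedly on the given terms. For arbitrary continuations $\xi',\eta'\in\ell^2$,
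\[
\ip{\eta^-}{M\xi'}=\ip{\eta^-}{M\xi^+}=\ip{\eta'}{M\xi^+}.
\]
Call this number $\mathcal B(\eta,\xi)$. It is a bounded bilinear form in the terms with $k\le N$, and we must show that it is nonnegative. By linearity in $\eta$, we may treat $F$ and $\partial\Psi$ separately.

If $T=F$, choose $\eta'_k=e^{\rho k}\big(F(\bar x+e^{-\rho k}\xi_k^+)-F(\bar x)\big)$ and apply Lemma \ref{lem:key}.

If $T=\partial\Psi$, let $\Psi_\epsilon$ be the Moreau envelope with parameter $\epsilon$. Its gradient is Lipschitz, and maps $x_k+\epsilon w_k$ to $w_k$ and $\bar x+\epsilon\bar w$ to $\bar w$. The mollifications of $\nabla\Psi_\epsilon$ converge to it uniformly. They have bounded, symmetric positive semidefinite Jacobians, so they are $\phi$-sectorial. The first case gives $\mathcal B(\eta,\xi+\epsilon\eta)\ge0$ in the limit. Now let $\epsilon\to0$.
\end{proof}

Let $G$ be convolution with the summable sequence $(e^{\rho j}a_j)_{j\ge0}$.

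\begin{lemma}\label{lem:symbol}
Let $0<\rho\le1$, $|\omega|\le\pi$ and $r=\sqrt{\rho^2+\omega^2}$. Then
\[
|M|\asymp r,\qquad |G|\asymp r^{-p},\qquad \re(MG)\ge c\,(\rho+r^2)\,r^{-p}.
\]
\end{lemma}

\begin{proof}
By symmetry we may take $\omega\ge0$. Write $\zeta=\rho+\ii\omega=re^{\ii\theta}$ and $\chi=\rho/r+r$, so that $r\le\chi\le5$. We have $G=(P/5)^p$, where
\[
P=\frac{5-4e^{-\zeta}}{1-e^{-\zeta}}=\frac92+\frac12\coth\frac\zeta2=\frac92+\frac{\sinh\rho-\ii\sin\omega}{2(\cosh\rho-\cos\omega)} .
\]
Since $|1-e^{-\zeta}|\asymp r$, we get $|G|\asymp r^{-p}$. The partial fraction expansion of $\coth$ gives $\re P\ge\frac92+\rho/r^2$. The inequalities $2(\cosh\rho-\cos\omega)\ge\rho^2+4\sin^2(\omega/2)$ and $\omega\sin\omega\le4\sin^2(\omega/2)$ give $0\le-\im P\le\omega/r^2$. Thus $\theta'=-\arg P$ satisfies
\begin{equation}\label{thetap}
0\le\theta'\le\theta,\qquad \tan\theta'\le1/u,\quad\text{where } u=\rho/r+\tfrac92r .
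\end{equation}

Put $h_l=h(\omega+2\pi l)$. For $l\ne0$ we have $|\omega+2\pi l|\ge(2|l|-1)\pi$, and so
\begin{equation}\label{alias}
|\tan\arg h_l|\le\frac1\pi,\qquad \sum_{l\ne0}\frac1{|h_l|}\le\frac14 .
\end{equation}
Next, $|m|=r$ and $\arg m=\arcsin(\cos\phi\sin\theta)$. The latter is a concave function of $\theta\in[0,\pi/2]$, because its derivative is $\cos\phi\,(1+\sin^2\phi\tan^2\theta)^{-1/2}$. Its values at the endpoints are $0$ and $\pi/2-\phi=(p-1)\pi/2$. Hence $\arg m\ge(p-1)\theta$; this is where the value of $p$ enters. Since $h_0=m(1+\overline m)$ and $\re h_0\ge\rho+r^2$, the angle $\beta=\arg h_0\in[0,\pi/2)$ satisfies
\begin{equation}\label{beta}
r\le|h_0|\le r(1+r),\qquad \cos\beta\ge\frac{\chi}{1+r},\qquad \beta\ge(p-1)\theta-r .
\end{equation}
We now bound from below the quantity
\[
\Theta:=\frac{|h_0|}{|G|}\re(G\overline E)=\cos(p\theta'-\beta)+\sum_{l\ne0}\frac{|h_0|}{|h_l|}\cos(p\theta'-\arg h_l).
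\]

Suppose that $r\le1/3$. The sum over $l\neq0$ is at least $-r/3$. By \eqref{thetap} and \eqref{beta},
\[
-\beta\le p\theta'-\beta\le\theta'+r .
\]
At the left endpoint, $\cos\beta\ge\frac34\chi\ge(\chi+r)/3$. At the right endpoint, $u\le5/2$ gives
\[
\cos(\theta'+r)\ge\frac u{\sqrt{1+u^2}}-r\ge\frac u{2.7}-r\ge\frac{\chi+r}3 .
\]
Hence $\Theta\ge\chi/3$.

Suppose that $r>1/3$. Then $\tan\theta'\le2/3$, so $p\theta'\le\arctan(12/5)$. Since $12/5<\pi$, every term of the sum over $l\ne0$ is nonnegative by \eqref{alias}. Hence
\[
\Theta\ge\min(\cos p\theta',\cos\beta)\ge\min(5/13,1/4)=1/4\ge\chi/20 .
\]

Finally, $|E|\le1/r+1/4$. In the first case $|E|\ge3/(4r)-1/4$, and in the second $|E|\ge\Theta/|h_0|\ge c$. Thus $|M|\asymp r$, and
\[
\re(MG)=\frac{\Theta\,|G|}{|h_0|\,|E|^2}\ge c\,\chi\,r^{1-p}=c\,(\rho+r^2)\,r^{-p}.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:memory}
There is an absolute constant $\delta\in(0,1)$ with the following property. If $F$ is $\phi$-sectorial and $\Lambda\ge2\tau$, then Algorithm \ref{alg:memory} and the solution of \eqref{resolvent} satisfy
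\[
\|\widetilde x_N-\bar x\|\le C\exp\big(-cN(\tau/\Lambda)^\gamma\big)\,\Lambda\|w_0\|\qquad(N\ge1).
\]
\end{theorem}

\begin{proof}
Fix $N$. Put $x_k=x_0$ and $w_k=w_0$ for $k<0$. Define $\xi,\eta$ by \eqref{xieta}, and continue $\eta$ as in Lemma \ref{lem:finite}. Let $b_k=e^{-\rho|k|}w_0$ for all $k$. Let $d_k=e^{\rho k}e_k$ for $1\le k\le N$, and $d_k=0$ otherwise. Since $x_0-\bar x=\tau\sum_ja_j\bar w$, the algorithm gives
\[
x_k-\bar x=-\tau\sum_{j\le k}a_{k-j}\big(w_j-\bar w-\min(1,q^j)w_0\big)+e^{-\rho k}d_k\qquad(k\le N).
\]
In other words,
\begin{equation}\label{erroreq}
\xi=-\tau G\eta+\tau Gb+d
\end{equation}
at all indices $k\le N$. We use \eqref{erroreq} to continue $\xi$ to an element of $\ell^2$. Lemma \ref{lem:finite} then yields
\begin{equation}\label{energy}
\ip{\eta}{MG\eta}\le\ip{\eta}{MGb}+\tau^{-1}\ip{\eta}{Md}.
\end{equation}

Below, integrals are taken over $[-\pi,\pi]$ with respect to $d\omega/2\pi$. Put
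\[
\mathcal E^2=\int(\rho+r^2)\,r^{-p}\,\|\hat\eta\|^2 .
\]
By Lemma \ref{lem:symbol}, the left side of \eqref{energy} is at least $c\,\mathcal E^2$, and $\|M^T\eta\|^2\le C\int r^2\|\hat\eta\|^2\le C\mathcal E^2$. The test \eqref{test} says that $\|d_k\|\le\delta\tau\|\eta_k-e^\rho\eta_{k-1}\|$. Since $|1-e^{\rho-\ii\omega}|\le Cr$, it follows that $\|d\|\le C\delta\tau\mathcal E$. So the last term in \eqref{energy} is at most $C\delta\mathcal E^2$.

Next, $\hat b=(1-q)|1-e^{-\rho-\ii\omega}|^{-2}w_0$, so $\|\hat b\|\le C\rho r^{-2}\|w_0\|$. The Cauchy--Schwarz inequality gives
\[
|\ip{\eta}{MGb}|\le C\|w_0\|\int\rho\,r^{-1-p}\|\hat\eta\|
\le C\|w_0\|\,\mathcal E\Big(\int\rho\,r^{-2-p}\Big)^{1/2}\le C\rho^{-p/2}\|w_0\|\,\mathcal E .
\]
For a sufficiently small absolute $\delta$, we conclude that $\mathcal E\le C\rho^{-p/2}\|w_0\|$.

Since $r\ge\rho$, we have $\|G\eta\|^2\le C\rho^{-p-1}\mathcal E^2$. Also $\|Gb\|^2\le C\|w_0\|^2\int\rho^2r^{-4-2p}\le C\rho^{-2p-1}\|w_0\|^2$. By \eqref{erroreq} and \eqref{rho},
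\[
\rho\|\xi\|^2\le C\tau^2\rho^{-2p}\|w_0\|^2\le C\Lambda^2\|w_0\|^2 .
\]
Finally, $\widetilde x_N=(1-q)\sum_{k\le N}q^{N-k}x_k$ is a convex combination. Hence
\[
\|\widetilde x_N-\bar x\|^2\le(1-q)q^N\|\xi\|^2\le Ce^{-2\rho N}\Lambda^2\|w_0\|^2 ,
\]
and \eqref{rho} completes the proof.
\end{proof}

\begin{remark}
If $\|F'\|\le L$ and $\tau L\le\delta/2$, the step can be taken explicitly:
\[
z_k=v_k-\tau w_{k-1},\qquad x_k=(I+\tau\partial\Psi)^{-1}(v_k-\tau F(z_k)),\qquad w_k=F(x_k)-F(z_k)+\frac{v_k-x_k}\tau .
\]
Indeed, $\|e_k\|\le\tau L\|x_k-z_k\|\le\tau L(\tau\|w_k-w_{k-1}\|+\|e_k\|)$, which implies \eqref{test}. Algorithm \ref{alg:memory} is then an extragradient method with memory.
\end{remark}

\section{Analysis of the nested algorithm for the saddle point problem}

Theorem \ref{thm:memory} turns a small residual into a small error. We now add a step in the opposite direction, which avoids logarithmic losses. It is related to the recursive regularization of Allen-Zhu \cite{AZ}.

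Let $F$ be $C^1$ and monotone with $\|F'\|\le L$, and let $T=F+\partial\Psi$. A \emph{call} is one evaluation of $F$ or of a resolvent $(sI+\partial\Psi)^{-1}$. For $s>0$, an \emph{$s$-solver} is a procedure that takes arbitrary vectors $b,u$ and returns $x,w$ with
\begin{equation}\label{solver}
w\in T(x)+sx-b,\qquad \|w\|\le\frac s2\|u-\bar x\|,\qquad\text{where }\bar x=(T+sI)^{-1}b .
\end{equation}
Monotonicity gives $s\|x-\bar x\|\le\|w\|$. So $j$ successive runs, each started at the previous output, give $\|w\|\le2^{-j}s\|u-\bar x\|$. We need two elementary operations.

\emph{Basic solver.} If $s\ge2L$, the map $x\mapsto(sI+\partial\Psi)^{-1}(b-F(x))$ contracts by the factor $1/2$. Apply it twice to $u$, obtaining $x'$ and then $x$, and put $w=F(x)-F(x')$. Then $\|w\|\le\frac34L\|u-\bar x\|$. This is an $s$-solver with five calls.

\emph{Smoothing.} Let $0\le\lambda<s$, and let $\bar x$ be a zero of $T_\lambda=T+\lambda I-b$. Run an $s$-solver from $u$ on the operator $T_\lambda+(s-\lambda)(\,\cdot-u)$. Its zero $u'$ satisfies $\ip{u-u'}{u'-\bar x}\ge0$, so $\|u-u'\|\le\|u-\bar x\|$. The output $(x,w')$ therefore has $\|w'\|\le\frac s2\|u-\bar x\|$ and $\|x-u\|\le\frac32\|u-\bar x\|$. With $w=w'-(s-\lambda)(x-u)$ we obtain
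\begin{equation}\label{smooth}
w\in T_\lambda(x),\qquad \|w\|\le2s\|u-\bar x\| .
\end{equation}

\begin{algo}\label{alg:nested}
Let $F+\frac s2I$ be $\phi$-sectorial, let $s'/s$ be a nonnegative integer power of $16$, and let an $s'$-solver be given. For $\lambda=s'/16,\ s'/16^2,\dots,s$ in turn, define a $\lambda$-solver with input $b,u$ as follows.
\begin{enumerate}
\item Smooth $u$ with the $16\lambda$-solver, obtaining $x_0$ and $w_0\in T(x_0)+\lambda x_0-b$.
\item Take $N=\lceil C_1(s'/\lambda)^\gamma\rceil$ steps of Algorithm \ref{alg:memory} for the operator
\[
\widetilde T(x)=T(x)+\tfrac s2x+(\lambda-\tfrac s2)x_0-b,\qquad\text{with }\ \Lambda=\frac1{\lambda-s/2},\quad\tau=\frac1{s'-s/2}.
\]
In step $k$, solve $0\in\widetilde T(x)+(x-v_k)/\tau$ approximately by $C_2$ runs of the $s'$-solver, starting from $z_k=v_k-\tau w_{k-1}$.
\item Smooth $\widetilde x_N$ with the $16\lambda$-solver, and return the result.
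\end{enumerate}
Here $C_1$ and $C_2$ are sufficiently large absolute integers.
\end{algo}

\begin{theorem}\label{thm:main}
Let $F$ be $\phi$-sectorial with $\|F'\|\le L$, let $0\in T(x^*)$, and let $0<\varepsilon\le1$. Let $x_0$ be arbitrary.

(i) Given $\phi$ and $L$, at most $C\varepsilon^{-\gamma}$ calls produce $x$ and $w\in T(x)$ with $\|w\|\le\varepsilon L\|x_0-x^*\|$.

(ii) Suppose also that $\ip{F'(x)v}{v}\ge\mu\|v\|^2$ for all $x,v$, with $\mu>0$ given. Then at most $C(L/\mu)^\gamma\log(2/\varepsilon)$ calls produce $x$ and $w\in T(x)$ with
\[
\|x-x^*\|\le\mu^{-1}\|w\|\le\varepsilon\|x_0-x^*\| .
\]
\end{theorem}

After $N$ calls, part (i) gives a residual of order $N^{-(2-2\phi/\pi)}$. This interpolates between the order $N^{-2}$ for convex minimization and the order $N^{-1}$ for monotone equations \cite{YR}. The proof uses the following lemma.

\begin{lemma}\label{lem:nest}
Algorithm \ref{alg:nested} defines an $s$-solver. If $\mathcal C(\lambda)$ denotes the number of calls made by the $\lambda$-solver, then
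\[
\mathcal C(s)\le C\,(s'/s)^{\gamma(\phi)}\,\mathcal C(s').
\]
\end{lemma}

\begin{proof}
We first check \eqref{test}. The inner problem in step $k$ has the form $0\in T(x)+s'x-b'$; let $x_k^*$ be its solution. The $s'$-solver returns $x_k$ and a residual, which we write as $e_k/\tau$. This defines $w_k=(e_k+v_k-x_k)/\tau\in\widetilde T(x_k)$. Since $1\le\tau s'\le2$, we have $\|x_k-x_k^*\|\le\|e_k\|$. Also $x_k-z_k=e_k-\tau(w_k-w_{k-1})$. Therefore
\[
\|e_k\|\le2^{1-C_2}\|z_k-x_k^*\|\le2^{1-C_2}\big(\tau\|w_k-w_{k-1}\|+2\|e_k\|\big),
\]
which implies \eqref{test} for large $C_2$.

Now assume that the $16\lambda$-solver is correct, and let $\bar x=(T+\lambda I)^{-1}b$. By \eqref{smooth}, $\|w_0\|\le32\lambda\|u-\bar x\|$. We have $w_0\in\widetilde T(x_0)$, and $\bar x$ solves \eqref{resolvent} for $\widetilde T$. Moreover $\Lambda\le2/\lambda$ and $16\le\Lambda/\tau\le2s'/\lambda$. For large $C_1$, Theorem \ref{thm:memory} gives $\|\widetilde x_N-\bar x\|\le\|u-\bar x\|/64$. A second use of \eqref{smooth} shows that the output satisfies $\|w\|\le\frac\lambda2\|u-\bar x\|$, as required.

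The cost obeys $\mathcal C(\lambda)\le2\,\mathcal C(16\lambda)+C(s'/\lambda)^\gamma\mathcal C(s')$. Since $2\cdot16^{-\gamma}\le\frac12$, the bound follows by induction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
For every $s>0$, the map $F+\frac s2I$ is $\phi$-sectorial. Let $s'$ be the first of $s,16s,16^2s,\dots$ that is at least $2L$, and use the basic solver there. Lemma \ref{lem:nest} gives an $s$-solver with at most $C(1+L/s)^\gamma$ calls. Smoothing with $\lambda=0$ and $b=0$ yields $w\in T(x)$ with $\|w\|\le2s\|x_0-x^*\|$.

For (i), take $s=\varepsilon L/2$. For (ii), take $s=\mu/4$. Then $\|x-x^*\|\le\|w\|/\mu\le\frac12\|x_0-x^*\|$, and we repeat this $\lceil\log_2(2/\varepsilon)\rceil$ times.
\end{proof}

We return to \eqref{sys}. Either unknown can be eliminated. Eliminating $y$ gives a method with a symmetric constraint preconditioner, and eliminating $x$ gives an exact Uzawa algorithm with memory.

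\begin{theorem}\label{thm:saddle}
Assume \eqref{sector}--\eqref{equiv} at every point, and let $\gamma$ be given by \eqref{gamma}. Then \eqref{sys} has a unique solution $(x^*,y^*)$. Let $0<\varepsilon\le1$.

(i) Given $\alpha$, $\kappa_0$ and any $x_0$, one can compute $(x,y)$ with $B^Tx-Dy=g$ and
\[
\|x-x^*\|_{A_0}\le\|f-\mathcal A(x)-By\|_{A_0^{-1}}\le\varepsilon\|x_0-x^*\|_{A_0}.
\]
This takes at most $C(\alpha\kappa_0)^\gamma\log(2/\varepsilon)$ evaluations of $\mathcal A$, solves with $A_0$, and solves with symmetric matrices $\left[\begin{smallmatrix}sA_0&B\\B^T&-D\end{smallmatrix}\right]$, $s>0$.

(ii) Let $\widehat S$ be symmetric positive definite, with $\widehat S\le B^TA_s^{-1}B+D\le\kappa_1\widehat S$ at every point. Given $\alpha$, $\kappa_1$ and any $y_0$, one can compute $y$ with $\|y-y^*\|_{\widehat S}\le\varepsilon\|y_0-y^*\|_{\widehat S}$. This takes at most $C(\alpha^2\kappa_1)^\gamma\log(2/\varepsilon)$ applications of $\mathcal A^{-1}$, $\widehat S^{-1}$, $B$, $B^T$ and $D$.
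\end{theorem}

\begin{proof}
(i) Use the inner product of $A_0$, and put
\[
F=A_0^{-1}(\mathcal A-f),\qquad \Psi(x)=\sup_y\big(\ip{y}{B^Tx-g}-\tfrac12\ip{Dy}{y}\big).
\]
Then $F$ is $\phi$-sectorial, with $\mu=1$ and $L=\alpha\kappa_0$. Because $B^TA_0^{-1}B+D$ is nonsingular, the constraint $B^Tx-Dy=g$ is solvable. So $\Psi$ is a convex quadratic on a nonempty affine subspace, and
\[
\partial\Psi(x)=\{A_0^{-1}By:\ B^Tx-Dy=g\}.
\]
Thus \eqref{sys} is the strongly monotone inclusion $0\in T(x)$, which has a unique solution. The vector $y^*$ is unique because $\ker B\cap\ker D=\{0\}$. A resolvent of $\partial\Psi$ is one solve with the stated symmetric matrix, and that solve also provides $y$. Apply Theorem \ref{thm:main}(ii).

(ii) By \eqref{equiv}, $\mathcal A$ is a $C^1$ diffeomorphism. Use the inner product of $\widehat S$, take $\Psi=0$, and put
\[
F(y)=\widehat S^{-1}\big(Dy+g-B^T\mathcal A^{-1}(f-By)\big),\qquad\text{so that }\ F'=\widehat S^{-1}(B^TA^{-1}B+D).
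\]
For complex $v$ and $u=A^{-1}Bv$, we have $v^*B^TA^{-1}Bv=\overline{u^*Au}\in\Sigma_\phi$. Hence $F$ is $\phi$-sectorial. In the factorization $A^{-1}=A_s^{-1/2}(I+Z)^{-1}A_s^{-1/2}$, the middle factor has norm at most $1$. Its symmetric part is $(I+Z^TZ)^{-1}\ge\alpha^{-2}I$; compare \cite[Lemma 2.1]{BPV}. So Theorem \ref{thm:main}(ii) applies with $L=\kappa_1$ and $\mu=\alpha^{-2}$.
\end{proof}

\begin{remark}
For comparison with (ii), the contraction factor stated in \cite[Theorem 2.1]{SX} for linear $\mathcal A$ corresponds to order $\alpha^4\kappa_1^2$ exact Uzawa steps per digit.
\end{remark}

\section{Analysis of optimality for a general numerical range}

Let $K$ be a compact convex subset of the open right half plane that is not a single point. Since our matrices are real, we take $K$ symmetric about the real axis. Put
\[
\mu=\min_{z\in K}\re z,\qquad R=\max_{z\in K}|z-\mu| .
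\]
Note that $\mu\in K$. Let $\Gamma$ be the Green function of the exterior of $K$ with pole at infinity, extended by zero on $K$. Let $\mathcal F(K)$ be the class of $C^1$ maps $F:\R^n\to\R^n$ with $\mathcal W(F'(x))\subset K$ for all $x$. For $A_0=I$, hypotheses \eqref{sector}--\eqref{equiv} say exactly that $\mathcal A\in\mathcal F(K)$ with
\begin{equation}\label{Ksector}
K=\{z\in\Sigma_\phi:\ 1\le\re z\le\kappa_0\}.
\end{equation}

\begin{theorem}\label{thm:lower}
Consider a deterministic algorithm that starts from $x_0=0$, evaluates $F$ at $N\ge1$ adaptively chosen points of $\R^n$, and returns a point $x$. Let $n\ge2N+2$.

(i) There is an affine $F\in\mathcal F(K)$ whose zero satisfies $\|x^*\|=1$ and $\|x-x^*\|\ge e^{-N\Gamma(0)}$.

(ii) Suppose that $K$ has interior points, and that the algorithm also receives all derivatives of $F$ at its query points. Then there is a smooth $F\in\mathcal F(K)$ with $\|x^*\|=1$ and $\|x-x^*\|\ge\frac12e^{-N\Gamma(0)}$.

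(iii) For the set \eqref{Ksector} with $\alpha\kappa_0\ge2$, we have $\Gamma(0)\le8(\alpha\kappa_0)^{-\gamma}$.
\end{theorem}

So the number of evaluations in Theorem \ref{thm:saddle}(i) is optimal up to an absolute constant for $\alpha\kappa_0\ge2$ and $\varepsilon\le1/4$, already when $B=0$ and $D=I$. Part (i) is the classical argument of Nemirovsky \cite{Nem} combined with potential theory \cite{DTT}; we include its proof for completeness. The next theorem shows that this bound for linear problems is almost attained on nonlinear ones, whatever the shape of $K$.

\begin{theorem}\label{thm:general}
Let $K$ be given, with $R\ge\mu$. Let $F\in\mathcal F(K)$, let $x^*$ be the zero of $F+\partial\Psi$, and let $0<\varepsilon\le1$. From any $x_0$, a point with $\|x-x^*\|\le\varepsilon\|x_0-x^*\|$ can be computed with at most
\[
\exp\Big(C\sqrt{\log(2R/\mu)}\Big)\,\frac{\log(2/\varepsilon)}{\Gamma(0)}
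\]
calls.
\end{theorem}

Both proofs use one estimate of the Green function. For $0<t\le R$, define
\[
\vartheta(t)=\max\{\arg(z-\mu):\ z\in K,\ |z-\mu|\ge t\}\in[0,\pi/2],\qquad
\mathcal M(t)=\max_{|z-\mu|\le t}\Gamma(z).
\]
We extend \eqref{gamma} by $\gamma(\pi/2)=1$.

\begin{lemma}\label{lem:green}
We have $\mathcal M(R)\le2$, and $\mathcal M(s)\le2(s/t)^{\gamma(\vartheta(t))}\mathcal M(t)$ for $0<s\le t\le R$.
\end{lemma}

\begin{proof}
The set $K$ contains a segment of length $R$ starting at $\mu$. The Green function of that segment dominates $\Gamma$, and it is at most $\log6<2$ on the disc $|z-\mu|\le R$.

By convexity, $K$ contains the two segments from $\mu$ to $\mu+te^{\pm\ii\vartheta(t)}$. They cut the disc $|z-\mu|<t$ into at most two sectors, each of opening at most $\pi/\gamma(\vartheta(t))$. In the unit half disc, the harmonic measure of the arc at a point $z$ is at most $\frac4\pi\arctan|z|\le2|z|$. Map each sector to the half disc by a power. The claim follows from the maximum principle, since $\Gamma$ is subharmonic and vanishes on the two segments.
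\end{proof}

In particular, $1/\Gamma(0)\ge\frac14\sqrt{R/\mu}$ when $R\ge\mu$. So Theorem \ref{thm:general} gives $\Gamma(0)^{-1-o(1)}$ calls per digit as $R/\mu\to\infty$, uniformly in $K$.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
(i) Let $\nu$ be the harmonic measure at $0$ of the exterior of $K$ in the Riemann sphere. For a polynomial $P$ of degree at most $N$, the function $\log|P|-N\Gamma$ is subharmonic in that domain. With Jensen's inequality, this gives
\begin{equation}\label{poly}
\|P\|_{L^2(\nu)}\ge\exp\int\log|P|\,d\nu\ge e^{-N\Gamma(0)}|P(0)| .
\end{equation}
Let $\mathcal P$ be the space of real polynomials of degree at most $N$, with the inner product of $L^2(\nu)$. This inner product is real because $\nu$ is symmetric. Let $J_0$ be multiplication by $z$ followed by orthogonal projection onto $\mathcal P$. By convexity, $\mathcal W(J_0)\subset K$. Orthonormalize $z,z^2,\dots,z^N,1$, in this order, to obtain $P_1,\dots,P_{N+1}$.

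Fix a real $a\in K$. For an isometry $U:\mathcal P\to\R^n$, put
\[
F(x)=UJ_0(U^Tx-1)+a(x-UU^Tx).
\]
Then $F\in\mathcal F(K)$, and its zero is the unit vector $x^*=U1$.

We choose $U$ while the algorithm runs. Denote the queries by $x_1,\dots,x_N$ and the output by $x_{N+1}$. When $x_k$ is announced, choose a unit vector $u_k=UP_k$ orthogonal to $x_1,\dots,x_k$ and to $u_1,\dots,u_{k-1}$. Then $U^Tx_k\in\operatorname{span}(z,\dots,z^{k-1})$. For $k\le N$ it follows that $J_0(U^Tx_k-1)\in\operatorname{span}(z,\dots,z^k)$. So $F(x_k)$ depends only on $u_1,\dots,u_k$, and the answers are consistent. Finally, \eqref{poly} gives
\[
\|x_k-x^*\|\ge\|U^Tx_k-1\|\ge e^{-N\Gamma(0)}\qquad(1\le k\le N+1).
\]

(ii) Take $a$ in the interior of $K$. Shrink $K$ toward $a$ so slightly that $e^{-N\Gamma(0)}$ is at most halved. Run the construction in (i) for the smaller set, and report the Jacobian $aI$ and zero higher derivatives at each query. Let $J$ be the true Jacobian of the resulting affine map. For each distinct query point $x_k$, subtract from $F$ the term
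\[
\psi(\|x-x_k\|)\,(J-aI)(x-x_k).
\]
Here $\psi$ is smooth, $0\le\psi\le1$, and $\psi=1$ near $0$. Its support is so small that these terms have disjoint supports that avoid $x^*$. The new map agrees with all the reported data.

Each Jacobian of the new map is a convex combination of $J$ and $aI$, plus a matrix of norm at most $\|J-aI\|\sup_t|t\psi'(t)|$. This norm is arbitrarily small if $\psi$ varies slowly as a function of $\log t$. Since the smaller set lies in the interior of $K$, the new map then belongs to $\mathcal F(K)$.

(iii) Here $\mu=1$, and the farthest points of $K$ from $1$ are $\alpha\kappa_0e^{\pm\ii\phi}$. So $R\ge\alpha\kappa_0/2\ge1$ and $\vartheta(R)\ge\phi$. Lemma \ref{lem:green} gives $\Gamma(0)\le\mathcal M(1)\le4R^{-\gamma}\le8(\alpha\kappa_0)^{-\gamma}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:general}]
We apply Section 3 to $F_0=F-\mu I$. This map is monotone, and $\|F_0'\|\le2R$ because the norm is at most twice the numerical radius. One run of a $\mu$-solver for $F_0+\partial\Psi$, with $b=0$, halves the distance to $x^*$. It therefore suffices to bound the cost of such a solver.

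Put $Q=16^{\lceil\sqrt{\log(2R/\mu)}\,\rceil}$ and $s_j=Q^j\mu$. Let $l\ge1$ be the first index with $s_l\ge4R$. Both $l$ and $\log Q$ are at most $C\sqrt{\log(2R/\mu)}$. For $j\le l-2$ we have $s_j\le R$, and we put $\gamma_j=\gamma(\vartheta(s_j))$.

For $0\le j<l$, let $\phi_j<\pi/2$ be the smallest angle with $K-\mu+s_j/2\subset\Sigma_{\phi_j}$. Treating separately the points of $K$ inside and outside the disc $|z-\mu|<s_{j-1}$, we find
\[
\phi_j\le\max\big(2/Q,\ \vartheta(s_{j-1})\big).
\]
Since $0\le\gamma'\le1$ on $[0,\pi/2]$, it follows that $Q^{\gamma(\phi_j)}\le Q^{2/Q}Q^{\gamma_{j-1}}\le2Q^{\gamma_{j-1}}$.

Start with the basic $s_l$-solver, and apply Lemma \ref{lem:nest} to the pairs $(s,s')=(s_j,s_{j+1})$ for $j=l-1,\dots,0$. This gives
\[
\mathcal C(\mu)\le C^{\,l}\prod_{j=-1}^{l-2}Q^{\gamma_j}\le C^{\,l}Q^2\prod_{j=1}^{l-2}Q^{\gamma_j},
\]
where an empty product equals $1$. On the other hand, repeated use of Lemma \ref{lem:green} gives
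\[
\Gamma(0)\le\mathcal M(s_0)\le2^{\,l}\prod_{j=1}^{l-2}Q^{-\gamma_j}.
\]
Multiplying the two bounds, we obtain $\mathcal C(\mu)\,\Gamma(0)\le(2C)^lQ^2\le\exp\big(C\sqrt{\log(2R/\mu)}\big)$.
\end{proof}

\section{An example}

Consider nonlinear conduction with a Hall term in a plane domain, in mixed form:
\[
\varrho(\mathbf x,|\mathbf j|)\,\big(\mathbf j+\beta(\mathbf x)\,\mathbf j^\perp\big)+\nabla\varphi=\mathbf f,\qquad \operatorname{div}\mathbf j=g .
\]
Assume that $|\beta|\le1$, and that the resistivity $\varrho(\mathbf x,t)$ is $C^1$ in $t$, with $0<\varrho_-\le\varrho\le\varrho_+$ and $0\le t\,\partial_t\varrho\le\varrho$. In an orthonormal frame aligned with $\mathbf j$, the Jacobian of the constitutive law is
\[
J=\varrho\begin{bmatrix}a&-\beta\\ \beta a&1\end{bmatrix},\qquad a=1+\frac{t\,\partial_t\varrho}{\varrho}\in[1,2].
\]
Its symmetric part $J_s$ has eigenvalues in $[\varrho/2,5\varrho/2]$. For a $2\times2$ matrix, the best constant in \eqref{sector} satisfies
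\[
\alpha^2=\frac{\det J}{\det J_s}=\frac{1+\beta^2}{1-\beta^2(a-1)^2/(4a)}\le\frac{16}7 .
\]
These bounds pass to any stable mixed finite element discretization, with $A_0$ equal to $\varrho_-/2$ times the mass matrix. Thus $\kappa_0=5\varrho_+/\varrho_-$, $\sin\phi=3/4$ and $\gamma<0.685$.

The skew part can be comparable to the symmetric part everywhere, so the bounds for nonlinear problems recalled in Section 1 are linear in the contrast $\varrho_+/\varrho_-$. Theorem \ref{thm:saddle}(i) gives $O((\varrho_+/\varrho_-)^{0.685})$ residual evaluations, mass matrix solves and constant-coefficient mixed Poisson solves per digit, on every mesh.

\section{Conclusion}

The hypothesis \eqref{sector} of \cite{BPV,SX}, imposed on all Jacobians, is enough for global acceleration of nonlinear nonsymmetric saddle point problems. It determines the exact exponent $\gamma$, which moves continuously from Nesterov's $1/2$ toward the extragradient value $1$ as $\alpha$ grows. For an arbitrary convex bound on the numerical range, nonlinearity costs at most a subpolynomial factor.

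Our constants are not optimized, and we have made no numerical tests. The hypotheses must hold on the whole space, which excludes the untruncated Navier--Stokes nonlinearity. We leave open whether the factor $\exp(C\sqrt{\log(2R/\mu)})$ can be removed, and whether the optimal order can be reached with a bounded number of stored vectors or without knowledge of $\alpha$ and $\kappa_0$.

\end{document}
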